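# A single Lyapunov function for semiglobal and semiglobal practical input-to-state stability under non-uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vallarella and Haimovich characterized semiglobal input-to-state stability (ISS) of discrete-time models with varying sampling periods. Their conditions involve a family of extended-valued Lyapunov functions, one for each bound on the state and input, and three auxiliary requirements. They left the characterization of semiglobal practical ISS open. We characterize each of the two properties by one inequality for a single finite-valued function, with no regularity assumption on the model. This function certifies the ISS gain up to any prescribed factor larger than one. For models whose increments are locally of the order of the sampling period, it can be chosen smooth exactly when stability is robust to small shifts of the state. We prove that this robustness is automatic for exact and consistent explicit Runge–Kutta models of locally Lipschitz plants when the input is the state-measurement error, for every locally uniformly bounded feedback law, continuous or not. For these models, semiglobal practical ISS does not depend on which model is used. Examples show that the factor cannot be one and that a continuous Lyapunov function need not exist in general.

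*Keywords:* sampled-data, nonlinear systems, non-uniform sampling, input-to-state stability (ISS), converse Lyapunov theorems.

## 1. Introduction

Digital controllers for nonlinear plants are often designed on an approximate discrete-time model. For uniform sampling, this practice was justified in [1, 2], and in [3] for plants with disturbances. A converse Lyapunov theorem for semiglobal practical ISS of such models appears in [4]. The Lyapunov functions in that theory may depend on the sampling period, so their decrease inequalities cannot in general be chained when the period changes at each step.

A theory for varying sampling rate (VSR) was developed by Vallarella, Haimovich and Cardone [5–8]. Sufficient Lyapunov conditions for semiglobal practical ISS (SP-ISS-VSR) are given in [6], where this property is also passed to the exact model under a multi-step consistency hypothesis. Exponential estimates are treated in [7], and continuous-time limits of Lipschitz closed loops without inputs in [8].

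The result closest to ours is [5, Theorem 3.2], which characterizes semiglobal ISS (S-ISS-VSR). It provides a different function $V_{M,E}$ for each bound $M$ on the state and $E$ on the input. These functions may be discontinuous and may take the value $+\infty$, and they are accompanied by three further conditions on the model. Finding necessary and sufficient conditions for SP-ISS-VSR is posed in [5] as an open problem.

This paper strengthens that theorem and solves the open problem.

1. For an arbitrary model, each of S-ISS-VSR and SP-ISS-VSR is equivalent to one inequality for one finite-valued function. The function does not depend on the sampling period, the state and input bounds, or the practical offset. It recovers any valid ISS gain up to a factor arbitrarily close to one (Theorem 3.2).
2. For models with increments of the order of the sampling period, a $C^\infty$ function exists if and only if the stability estimate survives small shifts of the state. Under an additional one-step matching condition, which allows discontinuous feedback, this robustness is automatic (Theorem 3.3).
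3. Under the same two conditions, SP-ISS-VSR is equivalent to a differential Lyapunov inequality. As a result, it passes between Runge–Kutta and exact models of a locally Lipschitz plant with measurement errors, for any locally uniformly bounded feedback law (Corollaries 3.4 and 3.6).

Several ideas come from other settings. Lyapunov characterizations of ISS for discontinuous discrete-time systems are given in [9], and max-form inequalities are used in [10]. Lyapunov functions that retain the gain were introduced for differential equations by Grüne [11]. The link between smooth Lyapunov functions and robustness, and the method of smoothing a function built for a perturbed system, are found in [12–14]. Ledyaev and Sontag [15] connected robustness to measurement errors with smooth control-Lyapunov functions. The difficulty here is that one function must decrease in proportion to the sampling period for all periods below a threshold, while the threshold may tend to zero for large states and, in the practical case, for small ones.

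Section 2 contains the definitions and recalls the theorem of [5]. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes. Two lemmas are proved in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$, and $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. The set of sequences with values in $(0,T)$ is $\Phi(T)$. For sequences $\{T_i\}$ and $\{e_i\}$ we put $t_k:=\sum_{i<k}T_i$ and $\bar e_k:=\max_{i<k}|e_i|$, with $t_0=\bar e_0=0$. Numbered statements of [5, 6] refer to the arXiv versions.

## 2. Preliminaries

### 2.1. Problem statement

Let $x_{k+1}=F(x_k,u_k,T_k)$ be an exact or approximate model of the plant $\dot x=f(x,u)$ under zero-order hold, where $T_k$ is the $k$-th sampling period. The control may depend on $x_k\in\mathbb R^n$, on $T_k$, and on an error $e_k\in\mathbb R^q$. The closed loop has the form
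$$x_{k+1}=\bar F(x_k,e_k,T_k).\tag{1}$$
We write $g(x,e,T):=\bar F(x,e,T)-x$ for its increment. The map $\bar F$ need not be defined everywhere. Any inequality required of $\bar F$ or of a solution includes the requirement that it be defined.

The first theorem assumes nothing about $\bar F$. The following conditions are used only where they are named.

**Assumption 1** (bounded increments). For all $M,E\ge0$ there are $C,\check T>0$ such that $|g(x,e,T)|\le CT$ whenever $|x|\le M$, $|e|\le E$ and $T\in(0,\check T)$.

**Assumption 2** (matching). For all $M,E\ge0$ there are $L\ge1$ and $\omega\in\mathcal K$ such that for each $\nu>0$ there is $T^\circ=T^\circ(M,E,\nu)>0$ with the following property. If $|x|,|y|\le M$, $|e|\le E$ and $T\in(0,T^\circ)$, then some $e'\in\mathbb R^q$ satisfies
$$|e'-e|\le\omega(|x-y|),\qquad |\bar F(x,e,T)-\bar F(y,e',T)|\le(1+LT)|x-y|+T\nu .$$
The assumption holds *exactly* if $\nu=0$ is also allowed.

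With $e'=e$ and $\nu=0$, this is the Lipschitz condition of [6, Lemma 2.10]. The freedom to change the error is what admits discontinuous feedback laws.

### 2.2. Stability properties for varying sampling rate

The letter X stands for either S or SP. An offset $R$ is *admissible* if $R\ge0$ in case S, and if $R>0$ in case SP. In case S, every threshold on the sampling period is taken to be the one for $R=0$, so it does not depend on $R$.

**Definition 2.1** ([5, 6]). System (1) is *X-ISS-VSR* if there are $\beta\in\mathcal{KL}$ and a *gain* $\gamma\in\mathcal K_\infty$ with the following property. For all $M,E\ge0$ and admissible $R$ there is $T^\star=T^\star(M,E,R)>0$ such that
$$|x_k|\le\beta(|x_0|,t_k)+\gamma(\bar e_k)+R\quad\text{for all }k\ge0\tag{2}$$
whenever $|x_0|\le M$, $\sup_i|e_i|\le E$ and $\{T_i\}\in\Phi(T^\star)$.

Theorem 3.2 of [5] states that S-ISS-VSR is equivalent to the following four conditions.

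- i) $\bar F(0,0,T)=0$ for small $T$.
- ii) $\bar F(x,e,T)\to0$ as $(x,e)\to0$, uniformly for small $T$.
- iii) $\bar F$ is bounded on each bounded set of pairs $(x,e)$, uniformly for sufficiently small $T$.
- iv) There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\rho\in\mathcal K$ such that for all $M,E\ge0$ there are $\tilde T>0$ and $V_{M,E}:\mathbb R^n\to[0,\infty]$ with $V_{M,E}(x)\ge\alpha_1(|x|)$ everywhere, $V_{M,E}(x)\le\alpha_2(|x|)$ for $|x|\le M$, and
$$V_{M,E}(\bar F(x,e,T))-V_{M,E}(x)\le-T\alpha_3(|x|)$$
for $\rho(|e|)\le|x|\le M$, $|e|\le E$ and $T\in(0,\tilde T)$.

We will replace all four by the next notion.

**Definition 2.2.** A function $V:\mathbb R^n\to[0,\infty)$ is an *X-Lyapunov function* for (1) if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ such that
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)\quad\text{for all }x\in\mathbb R^n,\tag{3}$$
and for all $M,E\ge0$ and admissible $R$ there is $\tilde T=\tilde T(M,E,R)>0$ such that
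$$V(\bar F(x,e,T))\le\max\{\exp(-T)V(x),\ \chi(|e|),\ R\}\tag{4}$$
whenever $|x|\le M$, $|e|\le E$ and $T\in(0,\tilde T)$. Its *gain* is $\gamma_V:=\alpha_1^{-1}\circ\chi$.

To discuss smoothness, we let the increment be evaluated at a slightly displaced state:
$$y_{k+1}=y_k+g(y_k+z_k,e_k,T_k).\tag{5}$$

**Definition 2.3.** System (1) is *shift-robustly SP-ISS-VSR* if there are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K_\infty$ with the following property. For all $M,E\ge0$ and $R>0$ there are $T^\star,\delta>0$ such that the solutions of (5) obey (2) whenever $|y_0|\le M$, $\sup_i|e_i|\le E$, $\{T_i\}\in\Phi(T^\star)$ and $|z_i|<\delta$ for all $i$. It is *shift-robustly S-ISS-VSR* if, in addition, $T^\star$ can be chosen independently of $R$. In both cases $\delta$ may depend on $R$.

Taking $z_i=0$, and letting $R\to0$ in case S, shows that each robust property implies the corresponding ordinary one.

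## 3. Main Results

We begin with a comparison lemma that tolerates a small defect $\nu$ in (4). It is proved in Appendix A.

**Lemma 3.1.** *Let $V$ satisfy (3), and let $\chi\in\mathcal K_\infty$ and $M,E\ge0$. Put*
$$M':=\alpha_1^{-1}\big(\max\{\alpha_2(M),\chi(E)\}+2\big),\qquad \beta_V(s,t):=\alpha_1^{-1}(\exp(-t)\alpha_2(s)).$$
*There is a continuous $\eta:[0,1]\to[0,\infty)$ with $\eta(0)=0$ such that the following holds. Let $\nu\in[0,1]$, $|y_0|\le M$, $|e_k|\le E$ and $T_k>0$. Suppose that*
$$V(y_{k+1})\le\nu+\max\{\exp(-T_k)(V(y_k)-\nu),\ \chi(|e_k|),\ \nu\}\tag{6}$$
*whenever $|y_k|\le M'$. Then $|y_k|\le\beta_V(|y_0|,t_k)+\gamma_V(\bar e_k)+\eta(\nu)$ for all $k$.*

The main characterization is the following.

**Theorem 3.2.** *For an arbitrary model (1) and $\mathrm X\in\{\mathrm S,\mathrm{SP}\}$, the three statements below are equivalent.*

1. *System (1) is X-ISS-VSR.*
2. *System (1) has an X-Lyapunov function.*
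3. *There are $\alpha_1,\alpha_2,\alpha_3,\rho,\sigma\in\mathcal K_\infty$ and a function $V$ satisfying (3) with the following property. For all $M,E\ge0$ and admissible $R$ there is $\tilde T>0$ such that, for $|x|\le M$, $|e|\le E$ and $T\in(0,\tilde T)$,*
   - *a) $|\bar F(x,e,T)|\le\sigma(|x|+|e|)+R$;*
   - *b) $V(\bar F(x,e,T))-V(x)\le-T\alpha_3(|x|)$ if $|x|\ge\rho(|e|)+R$.*

*Moreover, statement 2 implies statement 1 with gain $\gamma_V$. Conversely, if statement 1 holds with gain $\gamma$, then for every $\kappa>1$ statement 2 holds with $\gamma_V\le\kappa\gamma$.*

*Proof.* **(2 ⇒ 1)** Inequality (4) with $R=\nu$ implies (6). Apply Lemma 3.1 with sampling periods below $\tilde T(M',E,\nu)$. In case S take $\nu=0$. In case SP take $\nu\in(0,1]$ so small that $\eta(\nu)$ is below the required offset.

**(2 ⇒ 3)** We already know that (2) holds. At $k=1$ it gives a), with $\sigma:=\beta(\cdot,0)+\gamma$. Put $\rho(s):=\alpha_1^{-1}(3\chi(s))$, and use (4) with offset $\alpha_1(R)/3$ and $T\le1$. If $|x|\ge\rho(|e|)+R$, the last two terms of the maximum are at most $V(x)/3\le\exp(-T)V(x)$. Since $1-\exp(-T)\ge T/2$, condition b) holds with $\alpha_3:=\alpha_1/2$.

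**(3 ⇒ 1)** Define
$$\chi(s):=\alpha_2\big(2\sigma(2\rho(s)+2s)\big),\qquad \alpha(s):=\int_0^s\exp(-r)\,\alpha_3(\alpha_2^{-1}(r))\,dr .$$
Then $\alpha\in\mathcal K$ is $C^1$ and $\alpha\le\alpha_3\circ\alpha_2^{-1}$. The flow $\mu(s,t)$ of $\dot s=-\alpha(s)$ belongs to $\mathcal{KL}$ and satisfies $\mu(s,T)\ge s-T\alpha(s)$.

Given $M,E$, apply statement 3 with state bound $\alpha_1^{-1}(\max\{\alpha_2(M),\chi(E),1\})$ and an admissible $R$ such that $R':=\alpha_2(2\sigma(2R)+2R)\le1$. Using a) when $|x|<\rho(|e|)+R$, and b) otherwise, we get
$$V(\bar F(x,e,T))\le\max\{\mu(V(x),T),\ \chi(|e|),\ R'\}.$$
By induction, solutions with $|x_0|\le M$ respect the state bound and satisfy
$$V(x_k)\le\max\{\mu(\alpha_2(|x_0|),t_k),\ \chi(\bar e_k),\ R'\}.$$
Applying $\alpha_1^{-1}$ gives (2) with offset $\alpha_1^{-1}(R')$. This offset vanishes at $R=0$ and tends to zero with $R$.

**(1 ⇒ 2)** Fix $\kappa>1$. We construct one bounded function for each length scale and then merge these functions. For $j\in\mathbb Z$ let $j^+:=\max\{j,0\}$ and
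$$s_j:=\kappa^{j/6},\qquad \epsilon_j:=\gamma^{-1}(s_j),\qquad \tau_j:=T^\star(s_{j^++5},\,\epsilon_{j^+},\,s_{j+1}-s_j).\tag{7}$$
In case S, $\tau_j=\tau_0$ for all $j\le0$. Choose $r_j>0$ and $\Theta_j>0$ with
$$\beta(r_j,0)+r_j=s_{j+2}-s_{j+1},\qquad \beta(s_{j+5},\Theta_j)\le s_{j+2}-s_{j+1}.\tag{8}$$
Define $c_j$, $j\in\mathbb Z$, by $c_0=1$ and $c_j=8\exp(\Theta_j)c_{j-1}$. Each of the sequences $s_j,\epsilon_j,r_j,c_j$ is strictly increasing, with limits $0$ as $j\to-\infty$ and $\infty$ as $j\to\infty$.

A *$j$-path* is a finite solution $y_0,\dots,y_k$ of (1), $k\ge0$, with $|e_i|\le\epsilon_j$ and $T_i\in(0,\tau_j)$. By (2),
$$|y_k|\le\beta(|y_0|,t_k)+s_{j+1}\quad\text{for every $j$-path with }|y_0|\le s_{j+5}.\tag{9}$$
Call a $j$-path *outer* if its last point satisfies $|y_k|>s_{j+2}$. With $\sup\emptyset=0$, put
$$w_j(y):=\min\Big\{1,\ \sup\{\exp(t_k-\Theta_j):\text{outer $j$-paths starting at }y\}\Big\}.\tag{10}$$

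**Claim 1.** *We have $w_j(y)=0$ if $|y|\le r_j$, and $w_j(y)\ge\exp(-\Theta_j)$ if $|y|>s_{j+2}$. If $y,y^+$ is a one-step $j$-path with period $T$ and $|y|\le s_{j+5}$, then $w_j(y^+)\le\exp(-T)w_j(y)$.*

*Proof of Claim 1.* By (8) and (9), no outer $j$-path starts in $|y|\le r_j$. If $|y|>s_{j+2}$, the path with $k=0$ is outer.

For the last assertion, take an outer $j$-path from $y^+$ of duration $t$. Prefixing the given step produces an outer $j$-path from $y$ of duration $t+T$. By (8) and (9), $t+T<\Theta_j$. Hence $\exp(t+T-\Theta_j)\le w_j(y)$, and it remains to take the supremum over the paths from $y^+$. ∘

Set $W_j:=w_j$. The rest of the proof uses only the following consequences of Claim 1.

- (W1) $0\le W_j\le1$, and $W_j(x)=0$ for $|x|\le r_j/2$.
- (W2) $W_j(x)\ge\exp(-\Theta_j)$ for $|x|\ge s_{j+3}$.
- (W3) $W_j(\bar F(x,e,T))\le\exp(-T)W_j(x)$ for $|x|\le s_{j+4}$, $|e|\le\epsilon_j$ and $T\in(0,\tau_j)$.

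We merge the $W_j$ through a smooth substitute for their weighted maximum, modelled on Kuiper's smooth norm on the space of null sequences (see [17]). Fix a convex $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $(-\infty,1/2]$, $\phi'>0$ on $(1/2,\infty)$ and $\phi(1)=1$. For $v>0$ let
$$N(x,v):=\sum_{j\in\mathbb Z}\phi\big(c_jW_j(x)/v\big).$$
This sum is locally finite in $(x,v)$. Indeed, $W_j(x)=0$ for large $j$, and $c_j\le v/2$ for very negative $j$. Also, $\partial_vN<0$ wherever $N>0$.

For $x\ne0$, the number $A(x):=\max_jc_jW_j(x)$ exists and is positive by (W1) and (W2). Since $N(x,A(x))\ge1$ and $N(x,2A(x))=0$, the equation
$$N(x,V_0(x))=1\tag{11}$$
has a unique solution, and $A(x)\le V_0(x)\le2A(x)$. Put $V_0(0):=0$. From (W2) at index $j+1$, and from (W1), we obtain
$$|x|\ge s_{j+4}\ \Rightarrow\ V_0(x)\ge8c_j,\qquad\quad |x|\le r_{j+1}/2\ \Rightarrow\ V_0(x)\le2c_j.\tag{12}$$

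Let $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ interpolate linearly between the values
$$\alpha_1(s_{j+5})=8c_j,\qquad\alpha_2(r_j/2)=2c_j,\qquad\chi(\epsilon_j)=2c_j .$$
Then (12) gives (3) for $V_0$. For $\epsilon_{j-1}\le s\le\epsilon_j$,
$$\alpha_1^{-1}(\chi(s))\le s_{j+5}=\kappa s_{j-1}\le\kappa\gamma(s),$$
which is the asserted bound on the gain. The next claim completes the proof.

**Claim 2.** *The function $V_0$ satisfies (4).*

*Proof of Claim 2.* Let $M,E\ge0$ and let $R$ be admissible. Put
$$B:=\beta(M,0)+\gamma(E)+1,\qquad J:=\{j:\ 2c_j>R,\ r_j<2B\},$$
$$\tilde T:=\min\Big\{1,\ T^\star(M,E,1),\ \inf_{j\in J}\tau_j\Big\}.$$
If $R>0$, then $J$ is finite. In case S, $J$ is bounded above and $\tau_j=\tau_0$ for $j\le0$. Thus $\tilde T>0$ in both cases.

Let $|x|\le M$, $|e|\le E$ and $T\in(0,\tilde T)$. Then $x^+:=\bar F(x,e,T)$ satisfies $|x^+|\le B$. Suppose that
$$v:=V_0(x^+)>\max\{\exp(-T)V_0(x),\ \chi(|e|),\ R\}.\tag{13}$$
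Let $j$ be any index whose term in $N(x^+,v)$ is nonzero. Then $W_j(x^+)>0$ and $v<2c_j$. This has three consequences.

- We have $R<2c_j$ and, by (W1), $r_j/2<|x^+|\le B$. So $j\in J$ and $T<\tau_j$.
- We have $\chi(|e|)<2c_j$. So $|e|<\epsilon_j$.
- We have $V_0(x)<\exp(T)v<8c_j$. So $|x|<s_{j+4}$ by (12).

Therefore (W3) applies to every such index, and
$$1=N(x^+,v)\le N(x,\exp(T)v).$$
It follows that $x\neq0$ and, by (11), that $\exp(T)v\le V_0(x)$. This contradicts (13). ∘ ∎

For X = S, Theorem 3.2 shows that the whole family $V_{M,E}$ of [5] can be replaced by one finite-valued function, and that conditions i)–iii) are absorbed into (4). For X = SP, it answers the question left open in [5]. Statement 3 gives the answer in the form used there: a one-step bound together with a decrease condition.

We turn to regularity.

**Theorem 3.3.** *Let $\mathrm X\in\{\mathrm S,\mathrm{SP}\}$ and $\kappa>1$.*

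1. *If (1) is shift-robustly X-ISS-VSR with gain $\gamma$, then it has an X-Lyapunov function $V\in C^\infty(\mathbb R^n)$ with $\gamma_V\le\kappa\gamma$.*
2. *If Assumption 1 holds and (1) has a $C^2$ X-Lyapunov function, then (1) is shift-robustly X-ISS-VSR with gain $\gamma_V$.*
3. *Let Assumptions 1 and 2 hold, the latter exactly if $\mathrm X=\mathrm S$. If (1) is X-ISS-VSR, then it is shift-robustly X-ISS-VSR with the same $\beta$ and $\gamma$.*

*In particular, under the assumptions of item 3, system (1) is X-ISS-VSR if and only if it has a $C^\infty$ X-Lyapunov function.*

*Proof.* **Item 1.** We repeat the construction (7)–(10), with $\beta,\gamma,T^\star$ from Definition 2.3. Let $\delta_j$ be the shift bound for the triple appearing in (7), reduced so that $\delta_j\le r_j/2$. A $j$-path now means a finite solution of (5) with $|e_i|\le\epsilon_j$, $T_i\in(0,\tau_j)$ and $|z_i|<\delta_j$. Estimate (9) still holds, and so does Claim 1, whose proof used only (8), (9) and concatenation.

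The new $w_j$ is lower semicontinuous. To see this, take an outer $j$-path and replace each $y_i$ by $y_i+h$ and each $z_i$ by $z_i-h$. The arguments of $g$ do not change. The finitely many strict inequalities $|z_i|<\delta_j$ and $|y_k|>s_{j+2}$ persist for small $h$. Hence every point near $y_0$ starts an outer $j$-path of the same duration.

In particular, $w_j$ is bounded and Borel. Let $\psi_j$ be a smooth probability density with compact support in $|z|<\delta_j$, and put
$$W_j(x):=\int w_j(x-z)\psi_j(z)\,dz .$$
Then $W_j\in C^\infty(\mathbb R^n)$. By (8),
$$\delta_j\le r_j/2<s_{j+3}-s_{j+2}<s_{j+5}-s_{j+4}.$$
Thus Claim 1 gives (W1) and (W2).

Let $x,e,T$ be as in (W3), let $x^+:=\bar F(x,e,T)$, and let $|z|<\delta_j$. Then $x-z,\ x^+-z$ is a one-step $j$-path with shift $z$, and $|x-z|\le s_{j+5}$. Claim 1 gives $w_j(x^+-z)\le\exp(-T)w_j(x-z)$. Integrating against $\psi_j$ proves (W3).

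The function $V_0$ defined by (11) is therefore an X-Lyapunov function with gain at most $\kappa\gamma$. By the implicit function theorem it is $C^\infty$ away from the origin.

We obtain smoothness at the origin by rescaling, in the spirit of [16]. For each $i\ge1$, the function $\phi(2^iV_0)$ vanishes near $0$ and so is smooth on $\mathbb R^n$. Choose $a_i>0$ so small that $a_i\phi(2^ii)\le2^{-i}$, and that all derivatives of $a_i\phi(2^iV_0)$ of orders $0,\dots,i$ are bounded by $2^{-i}$ on $|x|\le i$. Then
$$\Psi(s):=\sum_{i\ge1}a_i\phi(2^is)$$
is a convex $\mathcal K_\infty$ function, and $V:=\Psi\circ V_0\in C^\infty(\mathbb R^n)$. Convexity gives $\Psi(\exp(-T)s)\le\exp(-T)\Psi(s)$.

Apply $\Psi$ to (3) and (4) for $V_0$, using the offset $\Psi^{-1}(R)$. This shows that $V$ is an X-Lyapunov function with comparison functions $\Psi\circ\alpha_1$, $\Psi\circ\alpha_2$ and $\Psi\circ\chi$. The gain is unchanged.

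**Item 2.** Given $M,E\ge0$ and $R>0$, take $M'$ and $\eta$ from Lemma 3.1, and choose $\nu\in(0,1]$ with $\eta(\nu)\le R$. Let $C,\check T$ be given by Assumption 1 for $(M'+1,E)$. Let $H>0$ bound the norms of the gradient and Hessian of $V$ on $|x|\le M'+C+1$. Put
$$T^\star:=\min\{1,\check T,\tilde T(M'+1,E,\nu)\},\qquad\delta:=\min\Big\{1,\frac{\nu}{H(1+2C)}\Big\}.$$
In case S, $T^\star$ does not depend on $R$.

Let $|y|\le M'$, $|z|<\delta$, $|e|\le E$ and $T\in(0,T^\star)$. Write $x:=y+z$, $x^+:=x+g(x,e,T)$ and $y^+:=y+g(x,e,T)$. Both $|V(y)-V(x)|$ and $|V(y^+)-V(x^+)|$ are at most $H\delta$. Integrating $\nabla V$ along the two parallel segments gives
$$V(y^+)-V(y)\le V(x^+)-V(x)+H\delta CT.$$

If $V(x^+)\le\max\{\chi(|e|),\nu\}$, then the step from $y$ to $y^+$ satisfies (6), because $H\delta\le\nu$. Otherwise (4) gives $V(x^+)\le\exp(-T)V(x)$. With $\theta:=1-\exp(-T)\ge T/2$, we then have
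$$V(y^+)\le V(y)-\theta V(x)+2\theta HC\delta\le(1-\theta)V(y)+\theta\nu .$$
This again implies (6), and Lemma 3.1 applies.

**Item 3.** We track a shifted solution by true solutions on time windows of bounded length. The use of such windows follows [1, 6]. Here the tracking solution is driven by a modified error sequence.

Fix $M,E\ge0$ and, without loss of generality, $R\in(0,1]$. Put
$$M_1:=M+\beta(M,0)+\gamma(E)+1,\qquad M_2:=\beta(M_1,0)+\gamma(E+1)+1.$$
Take $C,\check T$ from Assumption 1 for $(M_2,E+1)$, and $L,\omega$ from Assumption 2 for $(M_2,E)$. Choose $\Theta>0$ with $\beta(M_1,\Theta)\le R/4$. Choose $\Delta\in(0,R/4]$ with $\omega(\Delta)\le1$ and
$$\gamma(s+\omega(\Delta))\le\gamma(s)+R/4\quad\text{for }s\in[0,E].$$
Set $\Lambda:=6L+4C$, $\delta:=\tfrac12\Delta^2\exp(-\Lambda(\Theta+1))$ and
$$T':=\min\{1/L,\ \check T,\ T^\star(M_1,E+1,R/4),\ T^\circ(M_2,E,\delta)\}.$$
In case S we use $T^\circ(M_2,E,0)$, so that $T'$ does not depend on $R$. Consider (5) with $|y_0|\le M$, $|e_i|\le E$, $|z_i|<\delta$ and $\{T_i\}\in\Phi(T')$.

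**Claim 3.** *If $l\le k$, $|y_l|\le M_1$ and $t_k-t_l\le\Theta+1$, then $y_k$ is defined and*
$$|y_k|\le\beta(|y_l|,t_k-t_l)+\gamma(\bar e_k)+3R/4 .$$

*Proof of Claim 3.* We construct a solution $x_l,\dots,x_k$ of (1) with $x_l=y_l$, with the same periods, and with errors satisfying $|e_i'-e_i|\le\omega(\Delta)$, such that $d_i:=|y_i-x_i|$ obeys
$$d_i^2+\delta\le\delta\exp(\Lambda(t_i-t_l))\le\Delta^2/2.\tag{14}$$
This holds at $i=l$. Suppose that the construction has reached some $i<k$, and put $h:=d_i+2\delta$. Since $\delta\le1/4$,
$$h^2\le2(d_i^2+\delta)\le\Delta^2 .$$
The vector $p:=y_i+z_i-x_i$ satisfies $|p|+\delta\le h\le\Delta$. Estimate (2) gives $|x_i|\le M_2-3/4$, and hence $|y_i+z_i|\le M_2$.

Apply Assumption 2 to the points $y_i+z_i$ and $x_i$ and the error $e_i$. It provides $e_i'$ with $|e_i'-e_i|\le\omega(\Delta)$. Define
$$x_{i+1}:=\bar F(x_i,e_i',T_i),\qquad p':=\bar F(y_i+z_i,e_i,T_i)-x_{i+1}.$$
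Assumption 2 gives $|p'|\le|p|+LT_ih$, and Assumption 1 gives $|p'-p|\le2CT_i$. We have $d_i=|p-z_i|$, $d_{i+1}=|p'-z_i|$ and $LT_i\le1$. Therefore
$$d_{i+1}^2-d_i^2=|p'|^2-|p|^2-2\langle p'-p,z_i\rangle\le3LT_ih^2+4CT_i\delta\le\Lambda T_i(d_i^2+\delta).$$
This proves (14) at $i+1$. Finally, (2) and (14) give
$$|y_k|\le|x_k|+\Delta\le\beta(|y_l|,t_k-t_l)+\gamma(\bar e_k+\omega(\Delta))+R/2,$$
and the claim follows from the choice of $\Delta$. ∘

We now prove (2) for $y_k$ by induction on $k$. If $t_k\le\Theta+1$, use Claim 3 with $l=0$. Otherwise, let $l<k$ be the largest index with $t_k-t_l\ge\Theta$. Then $t_k-t_l\le\Theta+1$ because $T_l\le1$, and $|y_l|\le M_1$ by the induction hypothesis. Claim 3 and the choice of $\Theta$ give $|y_k|\le\gamma(\bar e_k)+R$. ∎

A smooth function that is independent of $T$ allows us to let $T\to0$ in (4). Under Assumption 1, define the set of *limiting velocities*
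$$\mathcal F(x,e):=\Big\{\lim_{i\to\infty}\frac{g(x_i,e_i,T_i)}{T_i}:\ (x_i,e_i)\to(x,e),\ T_i\to0^+\Big\},$$
where all sequences for which the limit exists are allowed.

**Corollary 3.4.** *Under Assumptions 1 and 2, system (1) is SP-ISS-VSR if and only if there are $V\in C^\infty(\mathbb R^n)$ and $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ satisfying (3) and*
$$V(x)>\chi(|e|)\ \Longrightarrow\ \langle\nabla V(x),\xi\rangle\le-V(x)\quad\text{for all }\xi\in\mathcal F(x,e).\tag{15}$$
*Sufficiency needs only Assumption 1 and yields the gain $\alpha_1^{-1}\circ\chi$. In the necessity part, given a gain $\gamma$ and $\kappa>1$, one can achieve $\alpha_1^{-1}\circ\chi\le\kappa\gamma$.*

*Proof.* For necessity, take $V$ from Theorem 3.3. Let $V(x)>\chi(|e|)$, and let $(x_i,e_i,T_i)$ define some $\xi\in\mathcal F(x,e)$. Use (4) with $M=|x|+1$, $E=|e|+1$ and $R=V(x)/2$. For large $i$ it reads
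$$V(\bar F(x_i,e_i,T_i))\le\exp(-T_i)V(x_i).$$
Subtracting $V(x_i)$, dividing by $T_i$ and passing to the limit gives (15).

For sufficiency, fix $M',E\ge0$ and $\nu\in(0,1]$. By Lemma 3.1, it is enough to show that (6) holds for all steps of (1) with $|x|\le M'$, $|e|\le E$ and $T$ below some threshold. If this fails, there are such $x_i,e_i$ and $T_i\to0^+$ for which $x_i^+:=\bar F(x_i,e_i,T_i)$ satisfies
$$V(x_i^+)>\nu+\chi(|e_i|),\qquad V(x_i^+)-V(x_i)>-(1-\exp(-T_i))(V(x_i)-\nu).$$
By Assumption 1, along a subsequence $(x_i,e_i)\to(x,e)$ and $(x_i^+-x_i)/T_i\to\xi\in\mathcal F(x,e)$. In the limit, $V(x)\ge\nu+\chi(|e|)$ and $\langle\nabla V(x),\xi\rangle\ge-V(x)+\nu$. This contradicts (15). ∎

The next lemma verifies the assumptions for the usual sampled-data models. It is proved in Appendix B. As in [6], a feedback law $U$ is *locally uniformly bounded* if for every $M$ there is $T_M>0$ such that $U(x,T)$ is bounded on $\{|x|\le M\}\times(0,T_M)$.

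**Lemma 3.5.** *On each bounded set of pairs $(x,u)$, let $f$ be bounded, and Lipschitz in $x$ uniformly in $u$. Let $F$ be the exact model or a consistent explicit Runge–Kutta model, such as the Euler model. Let $U$ be locally uniformly bounded, and close the loop in one of the following ways:*

- *a) $u=U(x+e,T)$;*
- *b) $u=U(x+e^1,T)+e^2$, with $e=(e^1,e^2)$;*
- *c) $u=U(x,T)+e$, where on each bounded set the maps $U(\cdot,T)$, for small $T$, have a common modulus of continuity.*

*Then Assumption 1 holds, Assumption 2 holds exactly, and $\mathcal F$ does not depend on the choice of $F$.*

**Corollary 3.6.** *Fix $f$, $U$ and one of a)–c) as in Lemma 3.5. Each of the resulting models is X-ISS-VSR if and only if it has a $C^\infty$ X-Lyapunov function. If one of them is SP-ISS-VSR with gain $\gamma$, then all of them, including the exact model, are SP-ISS-VSR with gain $\kappa\gamma$ for every $\kappa>1$.*

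*Proof.* The first assertion follows from Theorem 3.3. The second follows from Corollary 3.4, because (15) involves the model only through $\mathcal F$. ∎

In cases a) and b), no continuity of $U$ is required. By comparison, the transfer result [6, Theorem 3.1] assumes multi-step consistency, which is verified there from Lipschitz-type conditions on the closed loop. Its proof yields the gain $\beta(2\gamma(\cdot),0)+\gamma(\cdot)$. We make no transfer claim for S-ISS-VSR; see [7, 8] for results under exponential stability.

## 4. Examples

**A discontinuous feedback law.** Take the plant $\dot x=x^3+u$ of [5, 6] and add a relay term to the law used there:
$$u=-(x+e)-3(x+e)^3-\operatorname{sgn}(x+e).$$
Let $V(x)=x^2$ and $\chi(s)=16s^2$. If $V(x)>\chi(|e|)$, then $x+e=\theta x$ with $\theta>3/4$. The only limiting velocity is then
$$\xi=(1-3\theta^3)x^3-\theta x-\operatorname{sgn}x,$$
and $2x\xi\le-x^2$. By Corollary 3.4 and Lemma 3.5, the exact model and all consistent explicit Runge–Kutta models are SP-ISS-VSR.

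For the Euler model, $|\bar F(x,0,T)|\to T$ as $x\to0$ with $x\ne0$. So condition ii) of Section 2.2 fails, and this model is not S-ISS-VSR. Condition ii) is also a hypothesis of the test for SP-ISS-VSR in [6, Theorem 3.2]. The conditions of that test are therefore not necessary.

**The factor $\kappa$ cannot be one.** The scalar model
$$\bar F(x,e,T)=\exp(-T)x+(1-\exp(-T))e$$
is S-ISS-VSR with gain $\gamma(s)=s$. Suppose that it had an SP-Lyapunov function with $\gamma_V\le\gamma$. Take $x_0=2$, $e_k=1$, $R=\chi(1)$ and a small constant period. Iterating (4) gives $V(x_k)\le\chi(1)$, and hence $|x_k|\le1$, for large $k$. However, $x_k=1+\exp(-t_k)>1$.

**A continuous Lyapunov function need not exist.** Identify $\mathbb R^2$ with $\mathbb C$. For $x=r\exp(\mathrm i\theta)$ with $r>0$ and $\theta\in(0,2\pi]$, define
$$b:=\min\{T,\theta,2\pi-\theta\},\qquad \bar F(x,e,T):=x\exp(b-T+\mathrm ib),$$
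and let $\bar F(0,e,T):=0$. This map is continuous. It satisfies Assumption 1, since $|g|\le T|x|$. The function $V(x):=r\exp(2\pi-\theta)$, with $V(0):=0$, satisfies $V(\bar F(x,e,T))=\exp(-T)V(x)$. So the model is S-ISS-VSR.

Suppose that $W$ is finite and continuous on the unit circle and that, for some $a>0$,
$$W(\bar F(x,0,T))\le W(x)-aT\quad\text{for all }|x|=1\text{ and all small }T.$$
Take $T=2\pi/K$ with $K$ a large integer. The solution from $\exp(\mathrm iT)$ rotates by $T$ in each of its first $K-1$ steps and arrives at $1$. Hence
$$W(1)\le W(\exp(\mathrm iT))-a(2\pi-T),$$
which is impossible as $K\to\infty$.

Every SP-Lyapunov function satisfies such a decrease inequality, as does every $V_{M,E}$ in condition iv) with $M\ge1$. None of them can be continuous. Thus Assumption 2 cannot be dropped from item 3 of Theorem 3.3, even for continuous models.

**Bounded increments are needed for robustness.** On $\mathbb C$, the model $\bar F(x,e,T)=\exp(-T+\mathrm i\sqrt T)\,x$ satisfies Assumption 2 exactly and has the smooth S-Lyapunov function $|x|^2$. Put $\lambda:=\exp(-T+\mathrm i\sqrt T)-1$. For a constant period and suitably directed shifts of size $\delta/2$, system (5) gives
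$$|y_{k+1}|=\exp(-T)|y_k|+|\lambda|\delta/2 .$$
The limit of $|y_k|$ is of order $\delta/\sqrt T$, which is unbounded as $T\to0$. So items 2 and 3 of Theorem 3.3 fail without Assumption 1.

## 5. Conclusions

For arbitrary discrete-time models, S-ISS-VSR and SP-ISS-VSR are each characterized by a single Lyapunov function, which recovers the gain up to any factor larger than one. The two characterizations differ only in whether the offset in (4) may be zero. Under bounded increments, a smooth function exists exactly when stability is shift-robust. This robustness is automatic for the sampled-data models of Lemma 3.5, including those with discontinuous feedback and measurement errors. For those models, SP-ISS-VSR of the exact model can be decided on the Euler model.

## Appendix A. Proof of Lemma 3.1

We show by induction that
$$V(y_k)\le\nu+\max\{\exp(-t_k)\alpha_2(|y_0|),\ \chi(\bar e_k),\ \nu\}.$$
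At $k=0$ this follows from (3). If it holds at $k$, then $|y_k|\le M'$, and (6) gives it at $k+1$.

Let $Q:=\max\{\alpha_2(M),\chi(E)\}$ and
$$\eta(\nu):=\max_{0\le s\le Q}\big[\alpha_1^{-1}(s+2\nu)-\alpha_1^{-1}(s)\big].$$
This function is continuous and vanishes at $0$. With $s:=\max\{\exp(-t_k)\alpha_2(|y_0|),\chi(\bar e_k)\}\le Q$, we obtain
$$|y_k|\le\alpha_1^{-1}(s+2\nu)\le\beta_V(|y_0|,t_k)+\gamma_V(\bar e_k)+\eta(\nu).\qquad∎$$

## Appendix B. Proof of Lemma 3.5

Fix $M,E\ge0$. For $|x|\le M$, $|e|\le E$ and small $T$, the applied control lies in a bounded set $\mathcal U$. Let $C_f$ be a bound for $|f|$, and $L_f$ a Lipschitz constant in $x$, on $\{|x|\le M+1\}\times\mathcal U$. All estimates below are uniform in $|x|,|y|\le M$ and $u\in\mathcal U$.

For small $T$, the solution with constant input $u$ exists on $[0,T]$ and stays within $C_fT\le1$ of $x$. Its integral equation and Gronwall's inequality give, for some $L\geq1$,
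$$F(x,u,T)=x+Tf(x,u)+O(T^2),\qquad|F(x,u,T)-F(y,u,T)|\le(1+LT)|x-y|.\tag{16}$$

A consistent explicit Runge–Kutta model has the form
$$F(x,u,T)=x+T\sum_ib_if(\zeta_i,u),\qquad\zeta_i=x+T\sum_{l<i}a_{il}f(\zeta_l,u),\qquad\sum_ib_i=1 .$$
By induction over the finitely many stages, for small $T$ each $\zeta_i$ equals $x+O(T)$, has norm at most $M+1$, and is $2$-Lipschitz in $x$. Hence (16) holds for these models too.

The first part of (16) gives Assumption 1 and shows that $\mathcal F$ is the same for all these models. For Assumption 2, choose $e'$ so that the control applied at $(y,e')$ equals the control applied at $(x,e)$:

- in case a), $e':=e+x-y$;
- in case b), $e':=(e^1+x-y,\ e^2)$;
- in case c), $e':=e+U(x,T)-U(y,T)$.

Take $\omega(s)=s$ in the first two cases. In the third, take any $\omega\in\mathcal K$ that dominates the common modulus of continuity. The second part of (16) is then the required inequality with $\nu=0$. ∎

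## References

[1] D. Nešić, A. R. Teel, P. V. Kokotović, Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations, *Systems Control Lett.* 38 (1999) 259–270.

[2] D. Nešić, A. R. Teel, A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models, *IEEE Trans. Automat. Control* 49 (2004) 1103–1122.

[3] D. Nešić, D. S. Laila, A note on input-to-state stabilization for nonlinear sampled-data systems, *IEEE Trans. Automat. Control* 47 (2002) 1153–1158.

[4] D. S. Laila, A. Astolfi, Input-to-state stability for discrete-time time-varying systems with applications to robust stabilization of systems in power form, *Automatica* 41 (2005) 1891–1903.

[5] A. J. Vallarella, H. Haimovich, Characterization of semiglobal stability properties for discrete-time models of non-uniformly sampled nonlinear systems, *Systems Control Lett.* 122 (2018); arXiv:1807.10315.

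[6] A. J. Vallarella, H. Haimovich, State measurement error-to-state stability results based on approximate discrete-time models, *IEEE Trans. Automat. Control* 64 (2019); arXiv:1803.08970.

[7] A. J. Vallarella, P. Cardone, H. Haimovich, Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models, *Automatica* (2021); arXiv:2007.14011.

[8] A. J. Vallarella, H. Haimovich, On the stability of nonlinear sampled-data systems and their continuous-time limits, arXiv:2202.10549.

[9] L. Grüne, C. M. Kellett, ISS-Lyapunov functions for discontinuous discrete-time systems, *IEEE Trans. Automat. Control* 59 (2014) 3098–3103.

[10] N. Noroozi, R. Geiselhart, L. Grüne, B. S. Rüffer, F. R. Wirth, Non-conservative discrete-time ISS small-gain conditions for closed sets, arXiv:1612.03710.

[11] L. Grüne, Input-to-state dynamical stability and its Lyapunov function characterization, *IEEE Trans. Automat. Control* 47 (2002) 1499–1504.

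[12] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, Asymptotic stability and smooth Lyapunov functions, *J. Differential Equations* 149 (1998) 69–114.

[13] A. R. Teel, L. Praly, A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions, *ESAIM Control Optim. Calc. Var.* 5 (2000) 313–367.

[14] C. M. Kellett, A. R. Teel, Smooth Lyapunov functions and robustness of stability for difference inclusions, *Systems Control Lett.* 52 (2004) 395–405.

[15] Yu. S. Ledyaev, E. D. Sontag, A Lyapunov characterization of robust stabilization, *Nonlinear Anal.* 37 (1999) 813–840.

[16] Y. Lin, E. D. Sontag, Y. Wang, A smooth converse Lyapunov theorem for robust stability, *SIAM J. Control Optim.* 34 (1996) 124–160.

[17] R. Bonic, J. Frampton, Smooth functions on Banach manifolds, *J. Math. Mech.* 15 (1966) 877–898.
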